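# Optimal Repair of Almost $k$-wise Independent Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

Almost $k$-wise independent permutations are easy to construct, but algorithms are easier to analyze under exact $k$-wise independence. Alon and Lovett (2013) showed that a distribution on $S_n$ with error $\varepsilon$ is $O(n^{4k}\varepsilon)$-close to an exactly $k$-wise independent one. In this paper, we determine the right power of $n$.

We first define an analogue of the partition-norm, which Cai and Wang (2022) introduced for graph networks, on the marginal tensors of a random permutation. With it we prove that statistical or spectral error $\varepsilon$ can be repaired at cost $(Cn)^k\varepsilon$ for every $k\le n$. An explicit example shows that the exponent $k$ is optimal.

When only the error $\delta$ of each single probability is controlled, we show that a larger loss is unavoidable, and we prove the bound $O_k(n^{3k/2}\delta)$, which is optimal for even $k$. Lastly, for almost $2k$-wise independent distributions, the repair can keep the support unchanged.

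## 1. Introduction

A random permutation of $[n]$ is *$k$-wise independent* if it sends any $k$ distinct points to a uniform tuple of $k$ distinct points. Such permutations are a basic tool in derandomization and cryptography. The standard constructions achieve this property only approximately (Gowers, 1996; Kassabov, 2007; Kaplan et al., 2009).

The question we study is how accurate an approximate construction must be to inherit every guarantee of exact independence. Alon and Lovett (2013) proved that if all the probabilities involved are correct up to $\delta$, then the distribution is within total variation distance $O(n^{4k}\delta)$ of a $k$-wise independent one. For random bits, the corresponding loss is known for even $k$ (O'Donnell and Zhao, 2018). For permutations, we know of no improvement on the exponent $4k$.

**Contributions.** We find the optimal exponent for statistical error and for spectral error. For entrywise error we find it when $k$ is even, and up to $1/2$ when $k$ is odd. See Table 1.

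| Error measure | From Alon and Lovett | Our upper bound | Our lower bound |
|---|---|---|---|
| statistical | $n^{4k}$ | $n^{k}$ | $n^{k}$ |
| spectral | $n^{4k}$ | $n^{k}$ | $n^{k}$ |
| entrywise | $n^{4k}$ | $n^{3k/2}$ | $n^{k+\lfloor k/2\rfloor}$ |

*Table 1. The worst ratio of distance to error, for fixed $k\ge2$ and up to constants depending on $k$.*

Our repair only adds mass to the given distribution. For repairs of this kind, the optimal loss under statistical error lies between $(n/C)^k$ and $(Cn)^k$ for all $k\le(n-2)/3$.

Alon and Lovett also showed that an almost $2k$-wise independent distribution with $\delta=O(n^{-7k})$ supports a $k$-wise independent one. They asked whether closeness and containment of supports can be obtained together. We obtain both, and relax the hypothesis to $\delta\le c_kn^{-7k/2}$.

The norm we use resembles, and is named after, that of Cai and Wang (2022). The Frobenius norm of a tensor overlooks its low-dimensional slices, so they measure every slice with its own normalization and prove that equivariant linear maps are stable in the resulting *partition-norm*. The same difficulty arises here. We show that a norm of this type determines, up to constants depending on $k$, which marginals a nearly constant density can have.

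## 2. Related Work

One line of work concerns closeness to $k$-wise independence on product spaces. For bits with biases at most $\varepsilon$, Alon et al. (2003) proved the bound $O(n^k\varepsilon)$. Alon et al. (2007) improved it, and O'Donnell and Zhao (2018) reached $O(n/k)^{k/2}\varepsilon$. Extensions to other product measures (Rubinfeld and Xie, 2013; Chan et al., 2026; Arvanitakis et al., 2026) lose factors that depend on the alphabet. We follow O'Donnell and Zhao in combining duality with hypercontractivity. However, the dimension-free comparison of $L^1$ and $L^2$ norms on which they rely fails on $S_n$.

Another line concerns low-degree functions on $S_n$. Bollobás and Scott (2015) use random disjoint transpositions to bound from below the mean absolute overlap of two weighted hypergraphs. We use the same embedding of a cube. Derivatives along transpositions and norms of restrictions appear in Filmus et al. (2024), and harmonic representations in Filmus and Mossel (2019). Zou et al. (2026) prove concentration inequalities in degree two. Mixed norms like ours occur for independent variables in Giné et al. (2000). The weighting in the proof of Proposition 2 is modelled on the martingale proof of Fefferman's inequality (Garsia, 1973).

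Lastly, Cai and Wang (2022) write each equivariant linear layer as selection, averaging, alignment and replication, and control these steps slice by slice. Our Proposition 1 is a stability estimate of a similar kind. Their slices are diagonals, whereas ours pin some values of the permutation, so we prove the estimates we need directly.

## 3. Preliminaries

### 3.1 Notations

**Permutations.** Let $[n]_r$ be the set of $r$-tuples of distinct points of $[n]$, and let $(n)_r$ be its size. Permutations act on tuples entrywise. The uniform measure on $S_n$ is $U$, and $\mathbb E$ and $\|f\|_p$ refer to $U$ by default.

Let $V_r$ be the span of the indicators $\mathbf 1[\pi(i)=j]$ with $i,j\in[n]_r$, so that $V_0$ consists of the constants. These spaces are nested and invariant under left and right translations. They satisfy $V_rV_s\subseteq V_{r+s}$ and $\dim V_r\le\binom nr(n)_r\le n^{2r}$.

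**Tensors.** An *$r$-arc tensor* is a real function $c(i,j)$ on $[n]_r\times[n]_r$, extended by zero to $[n]^r\times[n]^r$. It has $r$ row axes and $r$ column axes, and $(i_a,j_a)$ is its $a$-th *arc*. It is *symmetric* if reordering the arcs does not change it. It is *harmonic* if it sums to zero along each of its $2r$ axes. Put
$$\langle w,c\rangle=\frac1{r!\,(n)_r}\sum_{i,j}w(i,j)c(i,j),\qquad F_w(\pi)=\frac1{r!}\sum_iw(i,\pi(i)).$$
The *marginal tensor* of a function $f$ is $M_rf(i,j)=\mathbb E[f\mid\pi(i)=j]$. Thus
$$\mathbb E[F_wf]=\langle w,M_rf\rangle.\tag{1}$$

**Other conventions.** The positive constants $c_k,C_k$ depend only on $k$ and may change from line to line.

### 3.2 Almost $k$-wise Independent Permutations

Let $\mu=(1+\varphi)U$ be a distribution on $S_n$, and set
$$\Delta_r(i,j)=\mu(\pi(i)=j)-\frac1{(n)_r}=\frac{M_r\varphi(i,j)}{(n)_r}.$$

**Definition 1 (Errors).** The *statistical*, *spectral* and *entrywise* errors of $\mu$ are
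$$\varepsilon_k=\max_i\tfrac12\sum_j|\Delta_k(i,j)|,\qquad\lambda_k=\|\Delta_k\|_{\rm op},\qquad\delta_k=\max_{i,j}|\Delta_k(i,j)|.$$
Note that $\delta_k\le\min(\varepsilon_k,\lambda_k)$.

**Definition 2 (Costs of repair).** Let $\mathrm{dist}_k(\mu)$ be the total variation distance from $\mu$ to the set of $k$-wise independent distributions. Let $\mathrm{mix}_k(\mu)$ be the least $t$ such that $\mu\le(1+t)\nu$ for some $k$-wise independent $\nu$. Let
$$\rho_k(\mu)=\max\{\mathbb E_\mu f-\mathbb Ef:\ f\in V_k,\ \|f\|_1\le1\}.$$

If an event has probability at most $p$ under every $k$-wise independent distribution, then its $\mu$-probability is at most $(1+\mathrm{mix}_k)p$. Both costs are controlled by $\rho_k$.

**Lemma 1.** *There is a function $g$ with $\|g\|_\infty\le\rho_k$ and $\varphi-g\perp V_k$. Moreover, $\mathrm{dist}_k\le\mathrm{mix}_k\le\rho_k$.*

## 4. Stability of Linear Layers on Marginal Tensors

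This section develops the tools for bounding $\rho_k$. The proofs are in Appendix A.

### 4.1 The Partition-norm

On the Boolean cube, the analogue of $\rho_k$ is bounded by $e^k\|\varphi\|_2$. On $S_n$ this fails already for $k=1$. Take $\varphi=\mathbf 1[\pi(1)=1]-1/n$. Then $\|\varphi\|_2\le n^{-1/2}$, but the probability of $\pi(1)=1$ is nearly doubled, so $\mathrm{mix}_1\ge1-1/n$. The obstruction sits on a small slice of the marginal tensor. We therefore give each slice its own norm.

**Definition 3 (Partition-norm).** For an $r$-arc tensor $c$ and $A\subseteq[r]$, let
$$\|c\|_A=\max_{i_A,j_A}\Big(n^{-(r-|A|)}\sum_{i_{A^c},\,j_{A^c}}c(i,j)^2\Big)^{1/2},\qquad\|c\|_{\rm pn}=\max_{A\subseteq[r]}\|c\|_A.$$

We also write $\|c\|_{\rm row}=\max_i(\sum_jc(i,j)^2)^{1/2}$. Counting the terms in each sum gives
$$\|c\|_{\rm pn}\le\|c\|_{\rm row},\qquad\|c\|_{\rm pn}\le n^{r/2}\|c\|_\infty.\tag{2}$$

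### 4.2 Stability of the Difference Layer

Assume $1\le r\le n/4$. Given $i\in[n]_r$, let $i'$ be a uniform tuple in $[n]_r$ disjoint from $i$. Let $i^A$ be obtained from $i$ by replacing $i_a$ with $i'_a$ for each $a\in A$. We define two equivariant linear layers on functions $h:[n]_r\to\mathbb R$:
$$Kh(i)=\sum_{A\subseteq[r]}(-1)^{|A|}\,\mathbb E_{i'}h(i^A),\qquad Lh(i)=\sum_{A\subseteq[r]}\frac1{(n-r)_{|A|}}\sum_{\sigma\in\mathrm{Sym}(A)}h(i\circ\sigma).$$
The *difference layer* $K$ averages over axes and replicates the result. The layer $L$ only realigns axes. The subscripts "row" and "col" indicate the side of a tensor on which a layer acts.

**Proposition 1 (Stability).** *The layers $K$ and $L$ are self-adjoint and agree on harmonic tensors. The maps $L_{\rm row},L_{\rm col}$ are invertible, and they and their inverses preserve harmonicity. The inverses have norm at most $2$ for $\|\cdot\|_{\rm row}$. If $n\ge16r^2$, they also have norm at most $2$ for $\|\cdot\|_{\rm pn}$.*

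### 4.3 Interpretation of the Difference Layer

Define $\partial_rf=K_{\rm row}M_rf$. Let $\tau_A$ be the product of the transpositions $(i_a\ i'_a)$ over $a\in A$. If $\pi$ is uniform subject to $\pi(i)=j$, then $\pi\tau_A$ is uniform subject to sending $i^A$ to $j$. Hence
$$\partial_rf(i,j)=\mathbb E\Big[\sum_{A\subseteq[r]}(-1)^{|A|}f(\pi\tau_A)\ \Big|\ \pi(i)=j\Big],\tag{3}$$
where the expectation includes $i'$. So $\partial_rf$ is an averaged derivative of order $r$. It isolates one level of $f$.

**Lemma 2.** *Let $k\le n/4$. Every $f\in V_k$ can be written as $f=\mathbb Ef+\sum_{r=1}^kF_{w_r}$, where $w_r$ is a symmetric harmonic $r$-arc tensor. Moreover, $\partial_rf=L_{\rm row}L_{\rm col}w_r$.*

The next proposition is the key estimate. It replaces the missing comparison of $L^1$ and $L^2$ norms.

**Proposition 2.** *Let $1\le r\le k\le n/4$. For every $f\in V_k$ and every $r$-arc tensor $c$,*
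$$|\langle\partial_rf,c\rangle|\le42^k\,n^{k-r}\,\|c\|_{\rm pn}\|f\|_1.$$

In the other direction, bounded functions have derivatives of bounded partition-norm.

**Proposition 3.** *Let $1\le r\le n/4$. Every $g:S_n\to\mathbb R$ satisfies $\|\partial_rg\|_{\rm pn}\le(12^rr!)^{1/2}\|g\|_\infty$.*

## 5. Repair in the Statistical Error Model

Statistical error is the usual measure in pseudorandomness, and spectral error is the one supplied by expanders. Both control the rows of the marginal tensors. Combining Propositions 1 and 2 gives our main theorem. The proofs for this section are in Appendix B.

**Theorem 1 (Repair).** *For all $1\le k\le n$ and every distribution $\mu$ on $S_n$,*
$$\mathrm{dist}_k\le\mathrm{mix}_k\le\rho_k\le(168n)^k\min(2\varepsilon_k,\lambda_k).$$

To see that the exponent is optimal, we change the $k$-th moment of the number of fixed points and keep all lower marginals uniform.

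**Theorem 2 (Optimality).** *Let $n\ge3k+2$ and $0\le\gamma\le1/(2k+1)$. There is a distribution with*
$$\lambda_k\le2\varepsilon_k=\frac{2^k\gamma}{(n)_k},\qquad\mathrm{mix}_k\ge\gamma,\qquad\mathrm{dist}_k\ge\frac{\gamma}{(2k+1)_k}.$$
*In particular, $\mathrm{mix}_k\ge(n/3)^k\cdot2\varepsilon_k$ and $\mathrm{dist}_k\ge8^{-k}\binom nk\cdot2\varepsilon_k$.*

Consequently, for fixed $k$, the largest possible distance at statistical or spectral error at most $\varepsilon$ is
$$\Theta_k\big(\min(1,n^k\varepsilon)\big).$$

The repair in Theorem 1 may use new permutations. With control of $2k$-tuples, it is enough to reweight the old ones.

**Theorem 3 (Repair on the same support).** *Suppose $2k\le n$, $\rho_{2k}\le1/2$ and $2n^k\rho_k<1$. Then some $k$-wise independent $\nu$ has the same support as $\mu$ and satisfies $d_{\rm TV}(\mu,\nu)\le\rho_k$. The conditions on $\rho_k$ and $\rho_{2k}$ hold whenever $\varepsilon_{2k}\le\frac14(168n)^{-2k}$.*

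## 6. Repair in the Entrywise Error Model

We now assume only a bound on $\delta_k$. We first show that the loss must then exceed $n^k$. The proofs are in Appendix C.

### 6.1 Negative Result

**Theorem 4.** *Fix $k\ge2$. For all large $n$ and all $0<\delta\le n^{-k-\lfloor k/2\rfloor}$, some distribution has $\delta_k\le\delta$ and $\mathrm{dist}_k\ge c_kn^{k+\lfloor k/2\rfloor}\delta$.*

### 6.2 Characterization by the Partition-norm

To match this bound we must avoid the factor $n^{k-r}$ in Proposition 2. We correct one level at a time and use Proposition 3 to control the effect on the next level. This determines $\rho_k$ for every distribution.

**Theorem 5.** *If $n\ge16k^2$, then every $\mu=(1+\varphi)U$ satisfies*
$$c_k\max_{1\le r\le k}\|\partial_r\varphi\|_{\rm pn}\le\rho_k\le C_k\max_{1\le r\le k}\|\partial_r\varphi\|_{\rm pn}.$$

**Corollary 1.** *For all $n\ge k$, we have $\mathrm{dist}_k\le\rho_k\le C_kn^{3k/2}\delta_k$. If $n\ge2k$ and $\delta_{2k}\le c_kn^{-7k/2}$, then the conclusion of Theorem 3 holds.*

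## 7. Conclusion

We studied the cost of turning an almost $k$-wise independent permutation into an exact one. A partition-norm on marginal tensors gives the optimal loss $n^k$ for statistical and spectral error, and the optimal loss $n^{3k/2}$ for entrywise error when $k$ is even.

Two gaps remain. (1) For entrywise error and odd $k$, our bounds differ by a factor $\sqrt n$. (2) For growing $k$, our bounds for $\mathrm{dist}_k$ under statistical error differ by a factor $k!\,C^k$, although those for $\mathrm{mix}_k$ differ only by $C^k$.

## A. Missing Proofs from Sections 3 and 4

### A.1 Proof of Lemma 1

The functional $f\mapsto\mathbb E[\varphi f]$ has norm $\rho_k$ on the subspace $V_k$ of $L^1(U)$. By the Hahn–Banach theorem, it is represented by some $g$ with $\|g\|_\infty\le\rho_k$. The measure
$$\nu=\frac{\mu+(\rho_k-g)U}{1+\rho_k}$$
satisfies $(1+\rho_k)\nu\ge\mu$, and $\mathbb E_\nu f=\mathbb Ef$ for all $f\in V_k$. It is therefore a $k$-wise independent distribution, and $\mathrm{mix}_k\le\rho_k$. Finally, $\mu\le(1+t)\nu$ implies $\mu(B)-\nu(B)\le t$ for every event $B$. ∎

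### A.2 Proof of Proposition 1

For uniform $i$, the pair $(i,i^A)$ is exchangeable, so $K$ is self-adjoint. So is $L$, because each $\mathrm{Sym}(A)$ is closed under inversion.

Let $h$ sum to zero along each axis, and put $I=\{i_1,\dots,i_r\}$. Since $h$ vanishes on tuples with repetitions,
$$(n-r)_{|A|}\,\mathbb E_{i'}h(i^A)=\sum_{x\in([n]\setminus I)^A}h(x,i_{A^c})=(-1)^{|A|}\sum_{x\in I^A}h(x,i_{A^c}).$$
The second equality uses the zero sum once on each axis in $A$. Only rearrangements $x$ of $i_A$ contribute to the last sum. Hence $Kh=Lh$.

Permuting row axes or column axes preserves harmonicity and $\|\cdot\|_{\rm row}$. In that norm,
$$\|L-\mathrm{Id}\|\le\sum_{a=1}^r\frac{(r)_a}{(n-r)_a}\le\sum_{a\ge1}\Big(\frac r{n-r}\Big)^a\le\frac12.$$
The Neumann series gives an inverse of norm at most $2$ that preserves harmonicity.

For the partition-norm, let $\sigma$ permute the row axes in $B$, or the column axes in $B$. Pinning one more arc splits a sum into $n^2$ sums and changes the normalization by a factor $n$. Thus, for every $A$,
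$$\|\sigma c\|_A\le n^{|B\setminus A|/2}\|\sigma c\|_{A\cup B}=n^{|B\setminus A|/2}\|c\|_{A\cup B}\le n^{|B|/2}\|c\|_{\rm pn}.$$
If $n\ge16r^2$, then $r\sqrt n/(n-r)\le1/3$. So $\|L-\mathrm{Id}\|\le\sum_{a\ge1}3^{-a}=1/2$ in this norm as well. ∎

### A.3 Proof of Lemma 2

Every element of $V_r$ equals $F_v$ for a symmetric tensor $v$. Let $w$ be the orthogonal projection of $v$ onto the harmonic tensors. It is again symmetric. The difference $v-w$ is a combination of indicators of lines in $[n]_r\times[n]_r$, where a line fixes all coordinates but one. Summing $\mathbf 1[\pi(i)=j]$ along a line gives the indicator of the other $r-1$ arcs. Hence $F_{v-w}\in V_{r-1}$. Since $\mathbb EF_w=0$, downward induction gives the decomposition.

It remains to compute $\partial_rF_w$ for a symmetric harmonic $s$-arc tensor $w$.

**Case $s<r$.** A function of at most $r-1$ values of $\pi$ is unchanged by one of the $r$ transpositions in (3). So the alternating sum vanishes on $V_{r-1}$, including the constants.

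**Case $s=r$.** For the same reason, only the terms of $F_w$ that use one row from each pair $\{i_a,i'_a\}$ survive. With $j'=\pi(i')$, the alternating sum equals
$$\sum_{A,B\subseteq[r]}(-1)^{|A|+|B|}w(i^A,j^B).$$
Given $\pi(i)=j$, the tuple $j'$ is uniform among those disjoint from $j$, and is independent of $i'$. Hence $\partial_rF_w=K_{\rm row}K_{\rm col}w=L_{\rm row}L_{\rm col}w$.

**Case $s>r$.** We show that $M_rF_w=0$. Fix $x\in[n]_r$. Then $\mathbb E[F_w\mid\pi(x)]=F_{\bar w}$, where $\bar w(i,j)$ is the average of $w(\sigma(i),j)$ over all $\sigma\in S_n$ fixing $x$ pointwise. The tensor $\bar w$ is harmonic.

Suppose $\bar w\ne0$, and choose a nonzero entry $(i,j)$ with the fewest coordinates of $i$ outside $x$. There is at least one such coordinate because $s>r$. Sum along its axis. Values in $x$ contribute zero by minimality. Every other admissible value contributes $\bar w(i,j)$ by invariance. The sum is therefore nonzero, contradicting harmonicity. ∎

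### A.4 Proof of Proposition 2

We need a standard bound first.

**Lemma 3.** *If $V$ is a translation-invariant space of functions on a finite group, of dimension $d$, then every $g\in V$ satisfies $\|g\|_\infty\le\sqrt d\,\|g\|_2$ and $\|g\|_2\le\sqrt d\,\|g\|_1$.*

*Proof.* The function $\sum_ae_a^2$ is the same for all orthonormal bases $(e_a)$ of $V$. By translation invariance it is constant, hence equal to $d$. Cauchy–Schwarz gives the first bound, and $\|g\|_2^2\le\|g\|_\infty\|g\|_1$ gives the second. ∎

**Notation.** Put $m=\lfloor n/2\rfloor$. Since $r\le n/4$,
$$n-l\le3(m-l)\qquad\text{for }0\le l<r.\tag{4}$$
Draw $(x_1,x_1',\dots,x_m,x_m')$ uniformly from $[n]_{2m}$, independently of $\pi$, and put $y_p=\pi(x_p)$ and $y'_p=\pi(x'_p)$. For $S\subseteq[m]$, let $\tau_S=\prod_{p\in S}(x_p\ x_p')$ and
$$D_Sf(\pi)=\sum_{A\subseteq S}(-1)^{|A|}f(\pi\tau_A).$$
Tuples such as $x_S$ are listed in increasing order of the index. By (3), if $|S|=r$ then
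$$\mathbb E[D_Sf\mid x_S,y_S]=\partial_rf(x_S,y_S).\tag{5}$$

**First step: restriction to a cube.** Fix $\pi$ and the pairs. The function $G(z)=f(\pi\tau_z)$, for $z\subseteq[m]$, has degree at most $k$ on the Boolean cube. By Parseval's identity and Fact 1 in Appendix D,
$$\mathbb E_z\sum_{|S|=r}D_Sf(\pi\tau_z)^2=4^r\sum_T\binom{|T|}r\widehat G(T)^2\le4^r2^ke^{2k}\big(\mathbb E_z|G|\big)^2.$$
Take square roots, apply Jensen's inequality, and average over $\pi$ and the pairs. Since $\pi\tau_z$ is uniform and independent of the pairs, and $2\sqrt2\,e<8$, we get
$$\mathbb E\Big(\sum_{|S|=r}(D_Sf)^2\Big)^{1/2}\le8^k\|f\|_1.\tag{6}$$

**Second step: one slice for each overlap.** Put $c_S=c(x_S,y_S)$ and $H=\sum_{|T|=r}c_T^2$. Fix $S$ with $|S|=r$, and let $\mathbb E_S$ denote expectation conditional on $x_S,x'_S,y_S,y'_S$.

Consider $T$ with $|T\setminus S|=u$. The arcs indexed by $T\cap S$ are pinned. The other $u$ arcs are uniform over $((n-2r)_u)^2$ possibilities. By Definition 3,
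$$\mathbb E_Sc_T^2\le\frac{n^u}{((n-2r)_u)^2}\,\|c\|_{\rm pn}^2.$$
There are $\binom ru\binom{m-r}u$ such sets $T$. Using $\binom{m-r}u\le2^{-u}(n-2r)_u$ and $(n-2r)_u\ge(n/4)^u$, we obtain
$$\mathbb E_SH\le\sum_{u=0}^r\binom ru2^u\|c\|_{\rm pn}^2=3^r\|c\|_{\rm pn}^2.\tag{7}$$

**Third step: weighting by $H$.** Under this conditioning, $g=D_Sf$ is a function of a uniform bijection between two sets of size $n-2r$. An indicator of $k$ arcs survives $D_S$ only if it uses a row from each of the $r$ pairs. Hence $g$ has degree at most $k-r$ in the remaining bijection. Lemma 3 gives $(\mathbb E_Sg^2)^{1/2}\le n^{k-r}\,\mathbb E_S|g|$.

Suppose $c_S\ne0$, so that $H>0$. Two applications of Cauchy–Schwarz and (7) give
$$(\mathbb E_S|g|)^2\le\mathbb E_S\big[|g|H^{-1/2}\big]\,\mathbb E_S\big[|g|H^{1/2}\big]\le\mathbb E_S\big[|g|H^{-1/2}\big]\cdot Q\,\mathbb E_S|g|,$$
where $Q=3^{r/2}n^{k-r}\|c\|_{\rm pn}$. Thus $\mathbb E_S|g|\le Q\,\mathbb E_S[|g|H^{-1/2}]$.

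Multiply by $|c_S|$, which is fixed by the conditioning. Then take expectations and sum over $S$, reading terms with $c_S=0$ as zero:
$$\sum_{|S|=r}\mathbb E|c_SD_Sf|\le Q\,\mathbb E\sum_{|S|=r}\frac{|c_S|}{\sqrt H}\,|D_Sf|\le Q\,8^k\|f\|_1.\tag{8}$$
The last inequality uses Cauchy–Schwarz in $S$ and (6).

**Fourth step: counting.** By (5), the left side of (8) is at least
$$\binom mr\frac1{(n)_r^2}\Big|\sum_{i,j}c(i,j)\,\partial_rf(i,j)\Big|=\frac{(m)_r}{(n)_r}\,|\langle\partial_rf,c\rangle|.$$
By (4), $(m)_r/(n)_r\ge3^{-r}$. The proposition follows because $8\cdot3^{3/2}<42$. ∎

### A.5 Proof of Proposition 3

We keep the notation of Appendix A.4. The tensor $\partial_rg$ is symmetric, so it suffices to bound $\|\partial_rg\|_A$ for $A=[s]$. Put $u=r-s$, and condition throughout on $x_A=i_A$ and $y_A=j_A$.

The function $G(z)=D_Ag(\pi\tau_z)$, for $z\subseteq[m]\setminus A$, is bounded by $2^s\|g\|_\infty$. Let $T\subseteq[m]\setminus A$ have size $u$. Then $2^u\widehat G(T)$ is the average of $D_{A\cup T}\,g(\pi\tau_z)$ over all $z$ disjoint from $A\cup T$. Such swaps preserve the law of $\pi$ given the pairs and $y_{A\cup T}$. Therefore (5) gives
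$$\mathbb E\big[\widehat G(T)\mid x_T,y_T\big]=2^{-u}\,\partial_rg(x_{A\cup T},y_{A\cup T}).$$
By Jensen's inequality and Parseval's identity,
$$\binom{m-s}u\frac{4^{-u}}{((n-s)_u)^2}\sum_{i_{A^c},\,j_{A^c}}\partial_rg(i,j)^2\le\mathbb E\sum_T\widehat G(T)^2\le4^s\|g\|_\infty^2.$$
By (4), the sum over $i_{A^c},j_{A^c}$ is at most $4^r3^uu!\,n^u\|g\|_\infty^2$. ∎

## B. Missing Proofs from Section 5 (Statistical Error Model)

### B.1 Proof of Theorem 1

Put $\beta=\min(2\varepsilon_k,\lambda_k)$ and let $r\le k$. Taking marginals shows that $\varepsilon_r\le\varepsilon_k$. Restricting the operator $\Delta_k$ to functions of the first $r$ coordinates shows that $\lambda_r\le\lambda_k$. The Euclidean norm of a row is at most its $\ell_1$ norm, and at most the operator norm. Hence
$$\|\Delta_r\|_{\rm row}\le\beta,\qquad\|M_r\varphi\|_{\rm row}\le n^r\beta.$$
By Lemma 1, it suffices to bound $\rho_k$.

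**Case $k\le n/4$.** Decompose $f\in V_k$ as in Lemma 2, and set $c^{(r)}=L_{\rm row}^{-1}L_{\rm col}^{-1}M_r\varphi$. Proposition 1 and (2) give $\|c^{(r)}\|_{\rm pn}\le4n^r\beta$. By (1), self-adjointness and Proposition 2,
$$\mathbb E[\varphi f]=\sum_{r=1}^k\langle w_r,M_r\varphi\rangle=\sum_{r=1}^k\langle\partial_rf,c^{(r)}\rangle\le4k\,(42n)^k\beta\,\|f\|_1.$$
The claim follows from $4k\le4^k$.

**Case $k>n/4$.** For a $k$-set $I$, let $E_I$ be conditional expectation given $\pi|_I$. It is an orthogonal projection and an average of right translations. The operator $\sum_IE_I$ commutes with left and right translations. By Fact 2, it acts as a scalar on each irreducible $S_n\times S_n$-submodule $W$ of $V_k$.

The ranges of the $E_I$ span $V_k$, and the projection onto $W$ commutes with each $E_I$. Thus $W=\sum_IE_IW$. The trace of $\sum_IE_I$ on $W$ is then $\sum_I\dim E_IW\ge\dim W$, so the scalar is at least $1$.

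Let $h$ be the orthogonal projection of $\varphi$ onto $V_k$. It follows that
$$\|h\|_2^2\le\sum_I\|E_I\varphi\|_2^2\le\binom nk(n)_k\,\beta^2.$$
Lemma 3 now gives $\rho_k\le\|h\|_\infty\le\binom nk(n)_k\,\beta\le2^nn^k\beta\le(16n)^k\beta$. ∎

### B.2 Proof of Theorem 2

**A recursion.** A *pattern* $\Gamma$ is a set of arcs $x\to y$ forming a partial injection. Its components are directed cycles and paths. It is *closed* if it has no paths. For a signed measure $\omega$, write $\omega(\Gamma)$ for the mass of the permutations extending $\Gamma$.

Let $\omega$ be invariant under conjugation, and let $\Gamma$ have $v$ vertices and $u\ge1$ paths. Delete the last arc $x\to y$ of one path to get $\Gamma'$. In an extension of $\Gamma'$, the image of $x$ is $y$, a point outside $\Gamma$, or the start of a path of $\Gamma$. The first two possibilities give patterns conjugate to $\Gamma$. Therefore
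$$(n-v+1)\,\omega(\Gamma)=\omega(\Gamma')-\sum_{z\text{ starts a path of }\Gamma}\omega\big(\Gamma'\cup\{x\to z\}\big).\tag{9}$$
Each pattern in the sum has $u-1$ paths. By induction on the number of arcs and then on $u$, the closed patterns with at most $r$ arcs determine the masses of all patterns with at most $r$ arcs.

**An exact distribution.** Define $\nu$ by choosing a uniform set of $2k+1$ points, a uniform permutation of that set, and a uniform single cycle on its complement. The last cycle has length greater than $k$. So a closed pattern with $s\le k$ arcs has probability
$$\frac{(2k+1)_s}{(n)_s}\cdot\frac1{(2k+1)_s}=\frac1{(n)_s}.$$
By (9), $\nu$ is $k$-wise independent.

**The perturbation.** For $0\le p\le k$, let $U_p$ be uniform on the permutations with $p$ fixed points and two further cycles, of lengths $2k+1-p$ and $n-2k-1$. Both lengths exceed $k$. This conjugacy class has $\nu$-probability at least $1/(p!\,(2k+1-p))$. Put
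$$\kappa=\sum_{p=0}^k\frac{(-1)^{k-p}}{p!\,(k-p)!}\,U_p,\qquad\mu=\nu+\gamma\kappa.$$
The total mass of $\kappa$ is zero and $\gamma\le1/(2k+1)$, so $\mu$ is a probability distribution.

We compute $\kappa$ on patterns with at most $k$ arcs. A pattern containing a cycle of length at least $2$ has mass zero. A pattern consisting of $a$ loops has mass
$$\frac1{(n)_a}\sum_{p=a}^k\frac{(-1)^{k-p}}{(p-a)!\,(k-p)!}=\frac{\mathbf 1[a=k]}{(n)_k}.$$
By (9), $\kappa$ vanishes on every pattern with fewer than $k$ arcs.

For patterns with $k$ arcs, we induct on $u$ in (9). If some component has at least two arcs, then so does some component of every pattern in the sum, and the mass is zero. Otherwise $\Gamma$ consists of $k-u$ loops and $u$ isolated arcs, so $v=k+u$ and only $z=x$ contributes. This gives
$$\kappa(\Gamma)=\frac{(-1)^u}{(n)_k\,(n-k)_u}.$$
Each row and each column of $\Delta_k$ has $\binom ku(n-k)_u$ entries of this type. All absolute row and column sums therefore equal $2^k\gamma/(n)_k$. This gives the value of $\varepsilon_k$, and Schur's test gives $\lambda_k\le2\varepsilon_k$.

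**The test function.** Let $f=(\mathrm{fix}\,\pi)_k\in V_k$ count ordered $k$-tuples of distinct fixed points. It is nonnegative and has mean $1$ under every $k$-wise independent distribution, while $\mathbb E_\mu f=1+\gamma$. Hence $\mathrm{mix}_k\ge\gamma$.

On the support of $\mu$ we have $f\le B:=(2k+1)_k$. Testing with the $[0,1]$-valued function $\min(f/B,1)$ gives $\mathrm{dist}_k\ge\gamma/B$. The last two claims follow from $(n)_k\ge(2n/3)^k$ and $\binom{2k+1}k\le4^k$. ∎

### B.3 Proof of Theorem 3

If $f\in V_k$, then $f^2\in V_{2k}$, so $\mathbb E_\mu f^2\ge\frac12\|f\|_2^2$. Thus $(f,h)\mapsto\mathbb E_\mu[fh]$ is an inner product on $V_k$, and there is $h\in V_k$ with
$$\mathbb E_\mu[fh]=\mathbb E_\mu f-\mathbb Ef\qquad\text{for all }f\in V_k.$$
Taking $f=h$ gives $\frac12\|h\|_2^2\le\mathbb E_\mu h^2\le\rho_k\|h\|_2$. Hence $\|h\|_2\le2\rho_k$ and $\mathbb E_\mu h^2\le2\rho_k^2$. By Lemma 3, $\|h\|_\infty\le2n^k\rho_k<1$.

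So $\nu=(1-h)\mu$ is a $k$-wise independent distribution with the same support as $\mu$, and $d_{\rm TV}(\mu,\nu)=\frac12\mathbb E_\mu|h|\le\rho_k$. The last sentence of the theorem follows from Theorem 1 and $\varepsilon_k\le\varepsilon_{2k}$. ∎

## C. Missing Proofs from Section 6 (Entrywise Error Model)

### C.1 Proof of Theorem 4

Let $\ell=2\lfloor k/2\rfloor$, $A_0=[\lfloor n/2\rfloor]$ and $A_1=[n]\setminus A_0$. Put $X_{st}=|\pi(A_s)\cap A_t|$ and $Z=(X_{00}-\mathbb EX_{00})/\sqrt n$, so that $Z\in V_1$.

Let $q_n$ be the monic polynomial of degree $\ell$ that is orthogonal to all lower degrees under the law of $Z$ restricted to $[-1,1]$. By Fact 3, the moments of this restricted law converge to those of a restricted Gaussian. Hence $q_n$ exists for large $n$, and its coefficients converge. For a small constant $\theta=\theta(k)>0$, the function $\varphi=\theta q_n(Z)\mathbf 1[|Z|\le1]$ satisfies
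$$|\varphi|\le1,\qquad\mathbb E[\varphi Z^p]=0\quad(0\le p<\ell),\qquad\mathbb E[\varphi Z^\ell]\ge b,$$
where $b=b(k)>0$. Let $\mu=(1+\varphi)U$.

**The distance.** By the tail bound in Fact 3, there is $R=R(k)\ge1$ with $\mathbb E(Z^\ell-R)_+\le b/2$. Then
$$\mathbb E_\mu\min(Z^\ell,R)\ge\mathbb EZ^\ell+b/2.$$
Under a $k$-wise independent distribution, the same expectation is at most $\mathbb EZ^\ell$. Since $\ell$ is even, the test function takes values in $[0,R]$. Hence $\mathrm{dist}_k(\mu)\ge b/(2R)$.

**The error.** Fix $i,j\in[n]_k$, and let $k_{st}$ count the arcs $(i_a,j_a)$ going from $A_s$ to $A_t$. Given $Z$, the law of $\pi$ is invariant under relabelling rows and columns separately within $A_0$ and $A_1$. Counting tuples of arcs with the same sequence of types gives
$$\Pr[\pi(i)=j\mid Z]=\frac{\prod_{s,t}(X_{st})_{k_{st}}}{\prod_s(|A_s|)_{k_{s0}+k_{s1}}\ \prod_t(|A_t|)_{k_{0t}+k_{1t}}}.$$
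The denominator has order $n^{2k}$, and $X_{st}=\mathbb EX_{st}\pm\sqrt n\,Z$. So the right side is a polynomial in $Z$ whose coefficient of $Z^p$ is $O_k(n^{-k-p/2})$. Only powers $p\ge\ell$ survive integration against $\varphi$. Therefore $\delta_k(\mu)\le C_kn^{-k-\ell/2}$, where we may take $C_k\ge1$.

**Smaller errors.** Let $\nu$ be a nearest $k$-wise independent distribution to $\mu$, and put $\mu_t=(1-t)\nu+t\mu$. Then $\delta_k(\mu_t)=t\,\delta_k(\mu)$. Since $d_{\rm TV}(\mu,\mu_t)=(1-t)\,\mathrm{dist}_k(\mu)$, the triangle inequality gives $\mathrm{dist}_k(\mu_t)\ge t\,\mathrm{dist}_k(\mu)$. Choose $t=n^{k+\ell/2}\delta/C_k$. ∎

### C.2 Proof of Theorem 5

For the lower bound, take $g$ from Lemma 1. Then $\partial_r\varphi=\partial_rg$ for $r\le k$, and Proposition 3 applies.

For the upper bound, we estimate $\rho_r$ by induction, starting from $\rho_0=0$. By Lemma 1, there is $g$ with $\|g\|_\infty\le\rho_{r-1}$ and $\psi:=\varphi-g\perp V_{r-1}$. Let $f\in V_r$, and let $w_r$ be its top tensor from Lemma 2. The tensor $L_{\rm row}^{-1}w_r$ is harmonic, so $w_r=K_{\rm row}L_{\rm row}^{-1}w_r$. By (1) and self-adjointness,
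$$\mathbb E[\psi f]=\langle w_r,M_r\psi\rangle=\langle L_{\rm row}^{-1}w_r,\partial_r\psi\rangle=\big\langle\partial_rf,\ L_{\rm row}^{-2}L_{\rm col}^{-1}\partial_r\psi\big\rangle.$$
Proposition 1, together with Proposition 2 for $k=r$, bounds this by $8\cdot42^r\|\partial_r\psi\|_{\rm pn}\|f\|_1$. Adding $\mathbb E[gf]$ and applying Proposition 3 to $g$, we get
$$\rho_r\le\rho_{r-1}+8\cdot42^r\Big(\|\partial_r\varphi\|_{\rm pn}+(12^rr!)^{1/2}\rho_{r-1}\Big).$$
Iterating up to $r=k$ proves the theorem. ∎

### C.3 Proof of Corollary 1

Put $\eta_k=(n)_k\delta_k=\|M_k\varphi\|_\infty$. For $r\le k$, the entries of $M_r\varphi$ are averages of entries of $M_k\varphi$. Hence $\eta_r\le\eta_k$ and $\|\partial_r\varphi\|_\infty\le2^r\eta_k$. If $n\ge16k^2$, then (2) and Theorem 5 give
$$\rho_k\le C_kn^{k/2}\eta_k\le C_kn^{3k/2}\delta_k.$$
If $n<16k^2$, the same bounds follow from Theorem 1 and $2\varepsilon_k\le\eta_k$.

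In particular, $\rho_{2k}\le C_kn^{3k}\delta_{2k}$ and $n^k\rho_k\le C_kn^{3k/2}\eta_{2k}\le C_kn^{7k/2}\delta_{2k}$. So the hypotheses of Theorem 3 hold when $\delta_{2k}\le c_kn^{-7k/2}$. ∎

## D. Third-party Results

**Fact 1** (O'Donnell, 2014, Theorem 9.22). A real function $G$ of degree at most $k$ on the uniform Boolean cube satisfies $\|G\|_2\le e^k\|G\|_1$.

**Fact 2** (Decomposition of the regular representation). Under left and right translations, the real functions on $S_n$ form an orthogonal sum of absolutely irreducible, pairwise non-isomorphic $S_n\times S_n$-modules.

**Fact 3** (The hypergeometric law). The variable $Z$ of Appendix C.1 converges in distribution to $N(0,1/16)$. It satisfies $\Pr(|Z|\ge t)\le2e^{-2t^2}$ for all $n$ and $t\ge0$ (Hoeffding, 1963).
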